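# Variance-Constrained Reinforcement Learning with Linear Critics: How Many Moments Are Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic methods for variance-constrained control of large discounted MDPs approximate the first two moments of the return with linear features, and their guarantees are local. We determine what such a critic can guarantee globally, given a simulator and $d$ features that represent the moments exactly. With two moments, we match the best feasible stationary policy to accuracy $\varepsilon$ using a number of samples that is polynomial in $d$, the number of actions, the horizon and $1/\varepsilon$, and independent of the number of states. The policy we output has memory, and this is unavoidable. Two moments do not suffice to match the best of all policies, or to remove the dependence on the number of actions, although the criterion involves only two. For a fixed discount factor $\gamma\ge 1/2$, the number of moments needed for a bound polynomial in $d$ and $1/\varepsilon$ alone is $\Theta(1/\varepsilon)$, up to an additive $\log d$. Above this threshold we give a polynomial-time algorithm that is $\varepsilon$-optimal among all policies. Below it we prove exponential lower bounds.

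## 1 Introduction

The standard objective in a discounted Markov decision process (MDP) is the expected return. In large problems, actor-critic methods pursue it by approximating value functions linearly in $d$ features. For this objective it is known what a good critic provides. If the features represent the action-value function of every stationary policy, then a near-optimal policy can be found with $\mathrm{poly}(d,H,1/\varepsilon)$ simulator queries, where $H=1/(1-\gamma)$ [8]. The numbers of states and actions play no role.

Many applications also require control of risk, and a classical measure of risk is the variance of the return [2]. This leads to the problem

$$\max_\pi\ V(\pi)\qquad\text{subject to}\qquad \Lambda(\pi)\le\alpha, \tag{1}$$

where $V$ and $\Lambda$ are the mean and variance of the return. Prashanth and Ghavamzadeh [1] address (1) with a stationary actor and a linear critic for the first two moments. Their guarantee is asymptotic convergence to a local saddle point of an approximate Lagrangian, and they leave finite-time bounds on solution quality open.

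We study the question that underlies this design. *If the critic's features are exactly right, can (1) be solved globally at a cost independent of the state space?* The answer depends on the benchmark and on how many moments the features represent.

**Two-moment critics.** Suppose the features represent the first two moments of the return of every stationary policy. We match the best feasible stationary policy with $\widetilde O(|\mathcal A|d^5H^5/\varepsilon^4)$ queries (Theorem 1). We assume nothing about the rank of the transition kernel, Bellman completeness, coverage or duality. The policy we output remembers the reward collected so far.

**Critics with more moments.** Suppose the features represent $k$ moments of the return of every Markov policy, where

$$k\ \gtrsim\ \sqrt H/\varepsilon+H\ln(1/\varepsilon)+\ln d .$$

Then a polynomial-time algorithm matches the best of *all* policies with $\mathrm{poly}(d,H,1/\varepsilon)$ queries (Theorem 2). The difficulty is that the assumption concerns Markov policies, whereas optimal policies depend on history. We show that if the actor sees its accumulated reward through a small amount of band-limited noise, then its value functions are linear up to an error exponentially small in $k$.

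**Lower bounds.** Theorem 3 shows that the restrictions in these results are needed. The table summarizes the picture.

| Moments represented | Benchmark | Queries |
|---|---|---|
| $2$ | stationary policies | $\mathrm{poly}(d,\lvert\mathcal A\rvert,H,1/\varepsilon)$ |
| $k\le c/\varepsilon$ | stationary policies | $\Omega(\min\{\lvert\mathcal A\rvert,e^{d/16}\})$ |
| $k\le c/\varepsilon$ | all policies | $\Omega(\lvert\mathcal A\rvert^{H/2})$ |
| $k\ge C_\gamma(1/\varepsilon+\ln d)$ | all policies | $\mathrm{poly}(d,H,1/\varepsilon)$ |

In addition, an algorithm that must output a stationary policy needs $\Omega(|\mathcal X|)$ queries, even when five features represent every moment. So in a large MDP the stationary optimum can be matched, but in general it cannot be found.

**Remark 1.** Our results use a simulator and exact representation. The algorithm of Theorem 1 is sample-efficient, but it solves a nonconvex problem in $2d$ variables, and we do not claim that it runs in polynomial time.

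**Closely related works.**

**(1)** Policy gradient and actor-critic methods for variance criteria [1, 4, 5, 6] come with local guarantees. The global analysis in [7] concerns the per-step variance under the average reward, which is a different criterion. Mannor and Tsitsiklis [3] treat known finite-horizon models. They prove NP-hardness, show that memory helps, and give approximation algorithms that enumerate the states. Our outer loop uses their observation that the attainable pairs of first and second moments form a convex set. Adding the accumulated reward to the state is also standard [3, 22].

**(2)** Global guarantees with function approximation are known for CVaR and related criteria [12, 13, 14]. They rest on structural conditions such as low rank, a realizable model class, or completeness for the reward-augmented problem. We assume only that a critic can evaluate Markov policies.

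**(3)** Moments can be evaluated exactly by dynamic programming [15], and models that preserve them preserve moment-based criteria for Markov policies [16]. Our lower bounds show that this does not make those criteria learnable.

**(4)** In the risk-neutral case, Weisz, György and Szepesvári [10] showed that linear action-values yield a linear MDP once states with equivalent actions are skipped, and that one can learn what to skip. Lemma 1 and the elimination step of Algorithm 1 adapt these ideas. Testing value functions with a simulator under a coverage condition appears in [11]. Our setting differs in that the values of the policies we run need not be linear, and neither need the optimal values. Algorithm 2 is an instance of policy search by dynamic programming [17], and its new ingredients are Lemmas 2 and 6. The lower bounds use moment matching [18, 19] and nearly orthogonal features [8, 9].

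**Organization of the paper.** Section 2 describes the model. Section 3 states the assumptions on the critic and derives two consequences. Section 4 presents the algorithms, and Sections 5 and 6 analyze them. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Preliminaries

The MDP has finite state and action spaces $\mathcal X$ and $\mathcal A$, an initial state $x^0$, and a discount factor $\gamma\in(0,1)$. Each pair $z=(x,a)$ has an unknown joint law for the reward $R\in[0,1]$ and the next state. We write $P(x'|z)$ for the law of the next state. A *query* at $z$ returns a fresh sample from the joint law.

A *policy* may randomize and may use the whole history. It is *Markov* if it uses only the time and the current state, and *stationary* if it uses only the current state. We fix a default action $\bar a\in\mathcal A$.

The learner knows a feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$. Let $\mathcal F$ be the space of functions $z\mapsto w^\top\phi(z)$. Without loss of generality, $\mathcal F$ has dimension $d$ and contains the constants.

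Choose *core pairs* $z_1,\dots,z_d$ that maximize $|\det(\phi(z_1),\dots,\phi(z_d))|$; this is a barycentric spanner [20]. By Cramer's rule there are known coefficients $b_i(z)$ such that

$$g(z)=\sum_{i=1}^d b_i(z)\,g(z_i)\quad\text{for all }g\in\mathcal F,\qquad |b_i(z)|\le1. \tag{2}$$

The letter $C$ denotes absolute constants, and $\widetilde O$ hides logarithms of $d$, $|\mathcal A|$, $H$, $1/\varepsilon$ and $1/\delta$. Running times assume that the core pairs are given, and count arithmetic operations and random draws at unit cost.

## 3 Discounted Reward Setting

We normalize the return and the accumulated reward as

$$D=(1-\gamma)\sum_{t\ge0}\gamma^tR_t\in[0,1],\qquad y_t=(1-\gamma)\sum_{i<t}\gamma^iR_i .$$

For a policy $\pi$ started at $x^0$, let $V(\pi)=\mathbb E D$, $U(\pi)=\mathbb ED^2$ and $\Lambda(\pi)=U(\pi)-V(\pi)^2$.

Let $\Pi$ be a class of policies that contains a feasible policy for (1). We call $\hat\pi$ an *$\varepsilon$-solution relative to $\Pi$* if

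$$\Lambda(\hat\pi)\le\alpha+\varepsilon\qquad\text{and}\qquad V(\hat\pi)\ge\sup\{V(\pi):\pi\in\Pi,\ \Lambda(\pi)\le\alpha\}-\varepsilon .$$

The policy $\hat\pi$ need not belong to $\Pi$.

Let $D^\mu(x,a)$ be the return obtained by playing $a$ at $x$ and then following a Markov policy $\mu$. As in [1], write $Q^\mu(z)=\mathbb E D^\mu(z)$ and $W^\mu(z)=\mathbb E D^\mu(z)^2$. We consider two assumptions on the critic.

**(A1)** *For every stationary policy $\mu$, both $Q^\mu$ and $W^\mu$ belong to $\mathcal F$.*

**(A2)$_k$** *For every Markov policy $\mu$ and every $j\le k$, the function $z\mapsto\mathbb ED^\mu(z)^j$ belongs to $\mathcal F$.*

Assumption (A1) says that the action-value form of the critic in [1] is exact. It follows from (A2)$_k$ for any $k\ge2$.

If the joint law of reward and next state is linear in $\phi$, then (A2)$_k$ holds for every $k$. If the transitions are linear in $\phi$ and the reward is a known function $r(z)$, then it holds for the features $r^j\phi$, $0\le j\le k$. Neither assumption forces the transitions to have low rank, as the trees in Section 7 show.

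Call a state $x$ *pivotal* if $(Q^\mu,W^\mu)(x,a)\ne(Q^\mu,W^\mu)(x,a')$ for some stationary $\mu$ and some actions $a,a'$.

Let $\xi$ be the law of the following random state. Start from a uniformly chosen core pair, play $\bar a$ afterwards, and stop at time $t\ge1$ with probability $(1-\gamma)\gamma^{t-1}$. One draw from $\xi$ costs $H$ queries in expectation. This single distribution covers every transition into a pivotal state.

**Lemma 1.** *Under (A1), $P(x|z)\le dH\,\xi(x)$ for every pivotal state $x$ and every pair $z$.*

*Proof.* For $j=1,2$ and stationary $\mu$, put

$$N_j^\mu(z)=\sum_{t\ge1}\gamma^{j(t-1)}\Pr\nolimits^\mu(x_t=x\mid z).$$

Let $a,a'$ witness that $x$ is pivotal. Set $\Delta_1(\mu)=Q^\mu(x,a)-Q^\mu(x,a')$ and $\Delta_2(\mu)=W^\mu(x,a)-W^\mu(x,a')$. With $\bar R=(1-\gamma)R$, the Bellman equations are

$$Q^\mu(z)=\mathbb E[\bar R+\gamma V^\mu(x')],\qquad W^\mu(z)=\mathbb E[\bar R^2+2\gamma\bar RV^\mu(x')+\gamma^2U^\mu(x')],$$

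where $V^\mu$ and $U^\mu$ are the averages of $Q^\mu$ and $W^\mu$ under $\mu$. All these quantities are rational functions of $\mu$ with no poles on the polytope of stationary policies.

At a fully mixed $\mu$, differentiate in the direction that moves probability from $a'$ to $a$ at $x$, as in [1, Lemma 1]. By (A1), the derivatives $\dot Q$ and $\dot W$ lie in $\mathcal F$. The first Bellman equation gives

$$\dot Q=\gamma\,\Delta_1(\mu)\,N_1^\mu .$$

If $\Delta_1$ is not identically zero, it is nonzero on a dense set of policies. Then $N_1^\mu\in\mathcal F$ on that set, and by continuity for every $\mu$.

If $\Delta_1$ is identically zero, then $\Delta_2$ is not. In this case $\dot Q=0$ and $\dot V=0$, so the second Bellman equation gives $\dot W=\gamma^2\Delta_2(\mu)N_2^\mu$. The same argument shows that $N_2^\mu\in\mathcal F$ for every $\mu$.

Now let $\mu$ be the policy that always plays $\bar a$, and take $j$ with $N_j^\mu\in\mathcal F$. By (2),

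$$P(x|z)\le N_j^\mu(z)\le\sum_iN_j^\mu(z_i)\le\sum_iN_1^\mu(z_i)=dH\,\xi(x).\qquad\blacksquare$$

Assumption (A2)$_k$ concerns only the total return. A policy with memory depends on how the return is split over time. The next lemma recovers the information about this split that we need.

Fix times $0=t_0<t_1<\dots<t_r<t_{r+1}=\infty$ and maps $\nu_1,\dots,\nu_r:\mathcal X\to\mathcal A$. Let

$$Y_j=(1-\gamma)\sum_{t_j\le t<t_{j+1}}\gamma^tR_t,\qquad 0\le j\le r .$$

For $S\subseteq\{1,\dots,r\}$, let $\mu_S$ be the Markov policy that uses $\nu_j$ at time $t_j$ for $j\in S$, and plays $\bar a$ at all other positive times.

**Lemma 2.** *Under (A2)$_k$, for every multi-index $i=(i_0,\dots,i_r)$ with $|i|:=\sum_j i_j\le k$, the function*

$$g_i(z)=\sum_{S}(-1)^{r-|S|}\,\mathbb E_z^{\mu_S}\Big[\prod_{j=0}^rY_j^{i_j}\Big]$$

*belongs to $\mathcal F$.*

*Proof.* For $r=0$ this is the assumption, so let $r\ge1$. Sum over the states $\bar x_1,\dots,\bar x_r$ occupied at times $t_1,\dots,t_r$. The Markov property gives

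$$g_i(z)=\sum_{\bar x_1,\dots,\bar x_r}A_{i_0}(z)\prod_{j=1}^r\Delta^j_{i_j}. \tag{3}$$

Here $A_m(z)=\mathbb E_z[Y_0^m;\,x_{t_1}=\bar x_1]$. The number $\Delta_m^j$ is the change in

$$\mathbb E[Y_j^m;\,x_{t_{j+1}}=\bar x_{j+1}\mid x_{t_j}=\bar x_j]$$

when the action at time $t_j$ is changed from $\bar a$ to $\nu_j(\bar x_j)$. For $j=r$, the event on the next state is omitted. The numbers $\Delta^j_m$ do not depend on $z$.

Fix $\bar x_1,\dots,\bar x_r$, and replace each $\nu_j$ by $\bar a$ at all states other than $\bar x_j$. This keeps the corresponding summand of (3) and makes all the others vanish. So it suffices to treat the case in which (3) has a single summand.

Form the power series $A(z;\theta)=\sum_mA_m(z)\theta^m/m!$ and $\Delta^j(\theta)=\sum_m\Delta_m^j\theta^m/m!$. Since $D=\sum_jY_j$, the coefficient of $\theta^m$ in $A(z;\theta)\prod_j\Delta^j(\theta)$ equals

$$\frac1{m!}\sum_S(-1)^{r-|S|}\,\mathbb E D^{\mu_S}(z)^m .$$

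This belongs to $\mathcal F$ for $m\le k$.

If some $\Delta^j$ is the zero series, then $g_i=0$. Otherwise let $o_j$ be the order of vanishing of $\Delta^j$ at zero, and let $o=\sum_jo_j$. The product $\prod_j\Delta^j$ is $\theta^o$ times an invertible series that does not depend on $z$. Multiplying by the inverse of that series shows that $A_m\in\mathcal F$ for all $m\le k-o$.

Finally, let $|i|\le k$. If $i_j<o_j$ for some $j\ge1$, then $g_i=0$. If not, then $i_0\le k-o$, and $g_i$ is a multiple of $A_{i_0}\in\mathcal F$. $\blacksquare$

## 4 Risk-Sensitive Actor-Critic Algorithms

### 4.1 Algorithm Structure

Let $\varepsilon,\delta\in(0,1/2]$, and set

$$\eta=\varepsilon/51,\qquad n=\min\{t:\gamma^t\le\eta\}\le\lceil H\ln(1/\eta)\rceil,\qquad\kappa=\eta/n .$$

For $\lambda\in\mathbb R^2$ with $\|\lambda\|_1=1$, define $u(y)=\lambda_1y+\lambda_2y^2$ and

$$J(\pi)=\mathbb E\,u(D)=\lambda_1V(\pi)+\lambda_2U(\pi).$$

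On $[0,1]$, the function $u$ is $2$-Lipschitz and $|u|\le1$. Both algorithms have two loops.

**Inner loop.** Given $\lambda$, return a policy $\pi$ that satisfies, with probability at least $1/2$,

$$J(\pi)\ge\sup_{\pi'\in\Pi}J(\pi')-14\eta. \tag{4}$$

**Outer loop.**

1. Take an $\eta$-net, in the $\ell_1$ norm, of the directions $\lambda$. It has $O(1/\eta)$ elements. Run the inner loop $\lceil C\ln(1/(\eta\delta))\rceil$ times for each.
2. Estimate $(V,U)$ for every returned policy to within $\eta$ in each coordinate, using $\widetilde O(\eta^{-2})$ truncated rollouts. Let $\mathcal K\subseteq[0,1]^2$ be the convex hull of the estimates.
3. Maximize $V$ over the points $(V,U)\in\mathcal K$ with $U-V^2\le\alpha+48\eta$. Output the corresponding mixture of policies, with the component drawn once at time zero.

Step 3 is a planar problem. It is solved by examining the edges of $\mathcal K$.

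**Lemma 3.** *If the inner loop satisfies (4) with probability at least $1/2$, then the outer loop outputs an $\varepsilon$-solution relative to $\Pi$ with probability at least $1-\delta$.*

*Proof.* With probability at least $1-\delta$, every direction in the net has a successful run and all estimates are accurate. Fix $\pi\in\Pi$, and let $\mathbf m=(V(\pi),U(\pi))$. If $\mathbf m\notin\mathcal K$, then its $\ell_\infty$ distance from $\mathcal K$ is

$$\max_{\|\lambda\|_1=1}\ \min_{\mathbf m'\in\mathcal K}\ \lambda^\top(\mathbf m-\mathbf m')\ \le\ 14\eta+\eta+\eta .$$

The three terms come from (4), the estimates and the net.

The map $(V,U)\mapsto U-V^2$ is $3$-Lipschitz on $[0,1]^2$. So if $\Lambda(\pi)\le\alpha$, then step 3 has a feasible point with $V\ge V(\pi)-16\eta$. The true moments of the output are within $\eta$ of the selected point. Its mean is therefore at least $V(\pi)-17\eta$, and its variance is at most $\alpha+51\eta$. $\blacksquare$

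### 4.2 The Two-Moment Algorithm

A *critic* is a pair $f=(q,w)$ of functions from $\mathcal X\times\mathcal A$ to $[0,1]$. For $(y,c)$ in the triangle $\mathcal T=\{y,c\ge0,\ y+c\le1\}$, define

$$F_f(x,a,y,c)=\lambda_1\big(y+c\,q(x,a)\big)+\lambda_2\big(y^2+2yc\,q(x,a)+c^2w(x,a)\big).$$

For $f^\mu=(Q^\mu,W^\mu)$, this equals $\mathbb E\,u(y+cD^\mu(x,a))$. For every critic,

$$|F_f|\le1,\qquad|F_f-u(y)|\le2c. \tag{5}$$

Moreover, $F_f$ is $1$-Lipschitz in $f$ for the supremum norm, and $2$-Lipschitz in each of $y$ and $c$.

**Actor.** At time $t$, the policy $\pi_f$ plays an action that maximizes $F_f(x_t,\cdot,y_t,\gamma^t)$. Ties are resolved in favor of $\bar a$.

**Critic.** The algorithm maintains a subspace $\mathcal L\subseteq\mathcal F$. Let $\mathcal C$ be the set of critics with $q,w\in\mathcal L$. A state $x$ is *active* if $g(x,\cdot)$ is nonconstant for some $g\in\mathcal L$. For $f\in\mathcal C$, the policy $\pi_f$ plays $\bar a$ at every inactive state.

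An *excursion* from $(x,a)$ plays $a$ and then $\bar a$. It ends at the first time $\tau\ge1$ at which $x_\tau$ is active or $\tau=n$. The amount by which $f$ overpromises at $x$ is

$$\mathrm{err}_f(x)=\max_{a\in\mathcal A,\ (y,c)\in\mathcal T}\Big\{F_f(x,a,y,c)-\mathbb E\max_{a'}F_f\big(x_\tau,a',\,y+cy_\tau,\,c\gamma^\tau\big)\Big\}.$$

To *probe* $x$ is to simulate $N$ excursions from $(x,a)$ for every $a$. Replacing the expectation by the sample mean defines $\widehat{\mathrm{err}}_f(x)$ for all $f$ at once.

The parameters are

$$\delta_0=\frac1{10(d+1)},\qquad K=\Big\lceil\frac{\ln(1/\delta_0)}\eta\Big\rceil,\qquad\beta=\frac{\delta_0}{KndH},$$

$$M=\Big\lceil\frac{2d\ln(6/\kappa)+\ln(1/\delta_0)}\beta\Big\rceil,\qquad N=\Big\lceil\frac C{\kappa^2}\Big(d\ln\frac1\kappa+\ln\frac{|\mathcal A|(M+1+Kn)}{\delta_0}\Big)\Big\rceil .$$

> **Algorithm 1.** Set $\mathcal L=\mathcal F$ and repeat the following round.
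>
> 1. Draw $M$ states from $\xi$. Probe these states and $x^0$.
> 2. Among the $f\in\mathcal C$ with $\widehat{\mathrm{err}}_f\le\kappa$ at all these states, choose one that maximizes $\max_aF_f(x^0,a,0,1)$.
> 3. Run $\pi_f$ from $x^0$, $K$ times. Probe every active state visited at times $1,\dots,n-1$.
> 4. If one of those states $x$ has $\widehat{\mathrm{err}}_f(x)>5\kappa$, replace $\mathcal L$ by $\{g\in\mathcal L:g(x,\cdot)\text{ is constant}\}$. Otherwise return $\pi_f$.
>
> Return an arbitrary policy if step 2 has no candidate, or if the draws from $\xi$ use more than $10(d+1)MH$ queries in total.

Step 4 is justified by Lemma 1. A critic that passes the tests under $\xi$ is very unlikely to overpromise at a pivotal state visited by the actor. A state at which it does overpromise can therefore be taken to have equivalent actions.

### 4.3 The Higher-Moment Algorithm

Consider the probability density

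$$p(s)=\frac3{8\pi}\Big(\frac{\sin(s/4)}{s/4}\Big)^4 .$$

It has mean zero and variance $12$, and its Fourier transform vanishes outside $[-1,1]$. Bernstein's inequality states that $\|g'\|_1\le B\|g\|_1$ whenever $g$ is integrable and its Fourier transform vanishes outside $[-B,B]$ [21, Chapter 11].

Set $B=4\sqrt H/\eta$. Let $\zeta_0,\dots,\zeta_{n-1}$ be independent, with $B\gamma^{-t/2}\zeta_t$ having density $p$. Their total variance is at most $12H/B^2\le\eta^2$.

**Actor.** The actor draws the noise itself and tracks

$$\tilde y_t=y_t+\zeta_0+\dots+\zeta_{t-1}.$$

Given measurable rules $\nu_t:\mathcal X\times\mathbb R\to\mathcal A$, it plays $\nu_t(x_t,\tilde y_t)$ at times $t<n$, and $\bar a$ afterwards.

**Critic.** Extend $u$ to $\mathbb R$ by clipping its argument to $[0,1]$. Define

$$\widetilde Q_t(z,\tilde y)=\mathbb E\big[u(D+\zeta_0+\dots+\zeta_{n-1})\,\big|\,(x_t,a_t)=z,\ \tilde y_t=\tilde y\big].$$

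This is defined for every $(z,\tilde y)$ by starting the process there at time $t$. It depends only on the rules used after time $t$.

Let $\mathcal G$ be a grid on $[-n,n+1]$ with spacing $\kappa\sqrt\eta/B$, and let $[\tilde y]$ be the grid point nearest to $\tilde y$.

> **Algorithm 2.** For $t=n-1,\dots,0$:
>
> 1. *Critic update.* For every core pair $z_i$ and every $\tilde y\in\mathcal G$, estimate $\widetilde Q_t(z_i,\tilde y)$ to within $\kappa/d$ by truncated rollouts of $\nu_{t+1},\dots,\nu_{n-1}$. Extend the estimates to all pairs by (2), and call the result $\widehat Q_t$.
> 2. *Actor update.* Set $\nu_t(x,\tilde y)\in\arg\max_a\widehat Q_t\big((x,a),[\tilde y]\big)$.
>
> Return the actor with rules $\nu_0,\dots,\nu_{n-1}$.

The algorithm never estimates a high moment. It only needs features that are able to represent them.

## 5 Analysis of the Two-Moment Algorithm

**Theorem 1.** *Assume (A1). With probability at least $1-\delta$, the outer loop with Algorithm 1 outputs an $\varepsilon$-solution relative to the stationary policies. It uses $\widetilde O(|\mathcal A|\,d^5H^5/\varepsilon^4)$ queries.*

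Call $\mathcal L$ *valid* if it contains $Q^\mu$ and $W^\mu$ for every stationary $\mu$. The initial subspace is valid by (A1). The proof has three steps. We show that true critics never overpromise, that an actor nearly earns what its critic promises, and that each round either succeeds or shrinks $\mathcal L$ while keeping it valid.

**Step 1: (True critics).**

**Lemma 4.** *If $\mathcal L$ is valid and $\mu$ is stationary, then $\mathrm{err}_{f^\mu}(x)\le0$ for every state $x$.*

*Proof.* Write $F=F_{f^\mu}$, and fix $a$ and $(y,c)$. Along an excursion from $(x,a)$, let

$$Z_t=\sum_{a'}\mu(a'|x_t)\,F(x_t,a',y+cy_t,c\gamma^t).$$

The Bellman equations show that the conditional expectation of $Z_{t+1}$, given the history up to $a_t$, is $F(x_t,a_t,y+cy_t,c\gamma^t)$. For $1\le t<\tau$ the state $x_t$ is inactive, so this value does not depend on $a_t$ and equals $Z_t$. Optional stopping gives $F(x,a,y,c)=\mathbb EZ_\tau$. Finally, $Z_\tau$ is at most the maximum over $a'$ in the definition of $\mathrm{err}$. $\blacksquare$

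**Step 2: (Value of the actor).** Let $p_f$ be the probability that $\pi_f$ visits an active state with $\mathrm{err}_f>6\kappa$ at some time in $\{1,\dots,n-1\}$.

**Lemma 5.** *If $f\in\mathcal C$ and $\mathrm{err}_f(x^0)\le6\kappa$, then*

$$J(\pi_f)\ge\max_aF_f(x^0,a,0,1)-10\eta-2p_f .$$

*Proof.* Split the trajectory of $\pi_f$ into successive excursions, starting at times $0=\tau_0<\tau_1<\cdots$. Put $G_t=\max_aF_f(x_t,a,y_t,\gamma^t)$. By the definition of $\mathrm{err}_f$,

$$\mathbb E[G_{\tau_{j+1}}\mid\text{history up to }\tau_j]\ge G_{\tau_j}-\mathrm{err}_f(x_{\tau_j}).$$

Let $\sigma$ be the first $\tau_j$ such that $\tau_j\ge n$ or $\mathrm{err}_f(x_{\tau_j})>6\kappa$. At most $n$ excursions precede it, so $\mathbb EG_\sigma\ge G_0-6\kappa n=G_0-6\eta$.

If $\sigma\ge n$, then (5) and $|D-y_\sigma|\le\gamma^\sigma$ give $|G_\sigma-u(D)|\le4\gamma^n\le4\eta$. If $\sigma<n$, then $\sigma\ge1$ and $x_\sigma$ is active. This event has probability at most $p_f$, and on it $|G_\sigma-u(D)|\le2$. $\blacksquare$

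**Step 3: (Progress in each round).**

*Proof of Theorem 1.* Step 4 of the algorithm imposes its constraint at an active state, so it strictly reduces $\dim\mathcal L$. Hence there are at most $d+1$ rounds.

Consider a round that begins with a valid $\mathcal L$. The set $\mathcal C$ lies in the unit ball of a normed space of dimension at most $2d$. It therefore has an $r$-net of size at most $(3/r)^{2d}$ for every $r\le1$. We use four events, each of which adds at most $\delta_0$ to the failure probability.

*(a) Every probe satisfies $|\widehat{\mathrm{err}}_f-\mathrm{err}_f|\le\kappa$ for all $f\in\mathcal C$.* There are at most $M+1+Kn$ probes, each with fresh samples. The quantity being averaged is bounded by $1$ and is Lipschitz in $(f,y,c)$ with an absolute constant. Hoeffding's inequality, with a union bound over actions and a $(\kappa/C)$-net of $\mathcal C\times\mathcal T$, gives the claim for our choice of $N$.

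*(b) For every $f'$ in a fixed $(\kappa/2)$-net of $\mathcal C$ with $\xi\{\mathrm{err}_{f'}>3\kappa\}>\beta$, some state drawn in step 1 has $\mathrm{err}_{f'}>3\kappa$.* This fails with probability at most $(6/\kappa)^{2d}e^{-\beta M}\le\delta_0$.

By (a) and Lemma 4, every $f^\mu$ is a candidate in step 2. The selected critic $f$ therefore satisfies

$$\max_aF_f(x^0,a,0,1)\ge\sup_{\mu\text{ stationary}}J(\mu). \tag{6}$$

It also has $\mathrm{err}_f\le2\kappa$ at $x^0$ and at the drawn states. Let $f'$ be its nearest net point. Since $\mathrm{err}_f$ is $2$-Lipschitz in $f$, we have $\mathrm{err}_{f'}\le3\kappa$ at the drawn states. Then (b) gives

$$\xi\{\mathrm{err}_f>4\kappa\}\le\xi\{\mathrm{err}_{f'}>3\kappa\}\le\beta. \tag{7}$$

*(c) No rollout in step 3 visits a pivotal state with $\mathrm{err}_f>4\kappa$ at a time in $\{1,\dots,n-1\}$.* The critic $f$ is fixed before the rollouts. By Lemma 1 and (7), each transition enters that set with conditional probability at most $dH\beta$, whatever the history. The failure probability is at most $KndH\beta=\delta_0$.

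*(d) If $p_f>\eta$, then some rollout visits an active state with $\mathrm{err}_f>6\kappa$ at such a time.* This fails with probability at most $(1-\eta)^K\le\delta_0$.

Suppose all four events hold. If step 4 imposes a constraint at $x$, then $\mathrm{err}_f(x)>4\kappa$ by (a), so $x$ is not pivotal by (c). The new subspace is then valid. If step 4 returns $\pi_f$, then $p_f\le\eta$ by (a) and (d). Lemma 5 and (6) give $J(\pi_f)\ge\sup_\mu J(\mu)-12\eta$.

By Markov's inequality, the budget for drawing from $\xi$ is exceeded with probability at most $1/10$. The total failure probability is at most $4(d+1)\delta_0+1/10=1/2$. Thus (4) holds and Lemma 3 applies.

Finally, $M=\widetilde O(d^3H^2/\varepsilon)$ and $N=\widetilde O(dH^2/\varepsilon^2)$, and a probe costs at most $|\mathcal A|Nn$ queries. Multiplying by the numbers of probes, rounds and directions gives the stated bound. $\blacksquare$

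## 6 Analysis of the Higher-Moment Algorithm

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Assume (A2)$_k$ with*

$$k\ge C\big(\sqrt H/\varepsilon+H\ln(1/\varepsilon)+\ln d\big).$$

*With probability at least $1-\delta$, the outer loop with Algorithm 2 outputs an $\varepsilon$-solution relative to all policies. It uses $\mathrm{poly}(d,H,1/\varepsilon,\ln(1/\delta))$ queries, and its running time is polynomial in the same quantities and $|\mathcal A|$.*

**Step 1: (The noisy actor has nearly linear values).**

**Lemma 6.** *Assume (A2)$_k$. For all rules $\nu_0,\dots,\nu_{n-1}$, all $t<n$ and all $\tilde y\in\mathbb R$,*

$$\min_{g\in\mathcal F}\big\|\widetilde Q_t(\cdot,\tilde y)-g\big\|_\infty\le3^n\,e^{6B-k}.$$

*Proof.* Let $I=\{t+1,\dots,n-1\}$. For $S\subseteq I$, let $E_S(z)$ be the value of $\widetilde Q_t(z,\tilde y)$ when the rules are used at the times in $S$ and $\bar a$ is played at all other times after $t$. By inclusion and exclusion,

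$$\widetilde Q_t(z,\tilde y)=\sum_{T\subseteq I}E^T(z),\qquad E^T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}E_S .$$

Fix $T=\{t_1<\dots<t_r\}$, and put $t_0=t$ and $t_{r+1}=\infty$. Let $Y_j$ be the contribution to $D$ of the times in $[t_j,t_{j+1})$. Then

$$0\le Y_j\le\ell_j:=\gamma^{t_j}-\gamma^{t_{j+1}}.$$

Let $p_j$ be the density of the sum of the noise terms indexed by those times. This sum includes $\zeta_{t_j}$, so the Fourier transform of $p_j$ vanishes outside $[-B_j,B_j]$, where $B_j=B\gamma^{-t_j/2}$. Hence $p_j$ is entire, and Bernstein's inequality gives $\|p_j^{(m)}\|_1\le B_j^m$. We also have

$$\sum_{j=0}^rB_j\ell_j\le B(1-\gamma)\sum_{m\ge0}\gamma^{m/2}\le2B. \tag{8}$$

Let $\omega_j$ be $Y_j$ plus the noise of segment $j$. The process can be generated one segment at a time: first draw the transitions of segment $j$, then draw $\omega_j$ with density $p_j(\omega_j-Y_j)$. The actor's input at time $t_j$ is $\tilde y+\omega_0+\dots+\omega_{j-1}$.

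For fixed $\omega$ and $S\subseteq T$, the actions are therefore those of a *Markov* policy $\mu(S,\omega)$. This policy uses the rule $\nu_{t_j}(\cdot,\tilde y+\omega_0+\dots+\omega_{j-1})$ at each $t_j\in S$, and plays $\bar a$ otherwise. By Fubini's theorem,

$$E_S(z)=\int u\Big(\tilde y+\sum_j\omega_j\Big)\ \mathbb E_z^{\mu(S,\omega)}\Big[\prod_{j=0}^rp_j(\omega_j-Y_j)\Big]\,d\omega .$$

Expanding each $p_j$ in its Taylor series at $\omega_j$ gives

$$E^T(z)=\sum_i\int u\Big(\tilde y+\sum_j\omega_j\Big)\prod_{j=0}^r\frac{(-1)^{i_j}p_j^{(i_j)}(\omega_j)}{i_j!}\ g_{i,\omega}(z)\,d\omega, \tag{9}$$

where

$$g_{i,\omega}(z)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\mathbb E_z^{\mu(S,\omega)}\Big[\prod_jY_j^{i_j}\Big].$$

Since $|g_{i,\omega}|\le2^r\prod_j\ell_j^{i_j}$, the absolute value of the $i$th integrand in (9) has integral at most $2^r\prod_j(B_j\ell_j)^{i_j}/i_j!$. These bounds are summable, which justifies the interchange of sum and integral.

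Lemma 2, with time shifted by $t$, shows that $g_{i,\omega}\in\mathcal F$ whenever $|i|\le k$. So these terms of (9) belong to $\mathcal F$. By the multinomial theorem and (8), the remaining terms contribute at most

$$2^r\sum_{m>k}\frac{(2B)^m}{m!}\le2^re^{-k}\sum_{m\ge0}\frac{(2eB)^m}{m!}\le2^re^{6B-k}.$$

Summing over $T$ and using $\sum_{T\subseteq I}2^{|T|}\le3^n$ completes the proof. $\blacksquare$

**Step 2: (Accuracy of the critic and optimality of the actor).**

*Proof of Theorem 2.* The condition on $k$ ensures that $3^ne^{6B-k}\le\kappa/(d+1)$. By Hoeffding's inequality, $\widetilde O(d^2/\kappa^2)$ rollouts of length $\widetilde O(H)$ per estimate make all estimates accurate to $\kappa/d$ with probability at least $1/2$. Assume this event.

Lemma 6 and (2) give $|\widehat Q_t-\widetilde Q_t|\le2\kappa$ at every pair and every grid point. As a function of $\tilde y$, the value $\widetilde Q_t$ is the convolution of the density of $\zeta_t$ with a function bounded by $1$. It is therefore Lipschitz with constant $B\gamma^{-t/2}\le B/\sqrt\eta$, and rounding to the grid changes it by at most $\kappa$. Thus, for all $x$ and all $\tilde y\in[-n,n+1]$,

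$$\max_a\widetilde Q_t\big((x,a),\tilde y\big)-\widetilde Q_t\big((x,\nu_t(x,\tilde y)),\tilde y\big)\le6\kappa. \tag{10}$$

Write $\widetilde J=\mathbb E\,u(D+\sum_t\zeta_t)$. Since $\mathbb E|\sum_t\zeta_t|\le\eta$, we have $|\widetilde J-J|\le2\eta$ for every policy, including those that use the noise.

Let $\pi$ be any policy. For $0\le t\le n$, let $\pi^t$ follow $\pi$ before time $t$ and our actor from time $t$ on. Then $\pi^0$ is our actor, and $J(\pi^n)\ge J(\pi)-2\eta$.

The difference $\widetilde J(\pi^{t+1})-\widetilde J(\pi^t)$ is at most the expectation under $\pi$ of the left side of (10) at $(x_t,\tilde y_t)$. That quantity never exceeds $2$, and Chebyshev's inequality gives $\Pr(\tilde y_t\notin[-n,n+1])\le\eta^2/n^2$. Summing over $t$,

$$\widetilde J(\pi^n)-\widetilde J(\pi^0)\le n\big(6\kappa+2\eta^2/n^2\big)\le8\eta .$$

Hence $J(\pi^0)\ge J(\pi)-14\eta$. This is (4), and Lemma 3 applies.

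The grid and the number of rollouts have polynomial size. Selecting an action requires evaluating a linear function at $|\mathcal A|$ feature vectors. This gives the bounds on queries and time. $\blacksquare$

**Remark 2. (Other risk criteria.)** The proof of Lemma 3 approximates every pair $(V,U)$ attained in $\Pi$. Both theorems therefore extend to maximizing any Lipschitz function of the mean and variance, such as the Sharpe ratio with a positive floor on the variance. The analysis of Algorithm 2 uses only that $u$ is bounded and Lipschitz, so it also applies to every Lipschitz expected utility.

## 7 Lower Bounds

In each part below, the instances share $\mathcal X$, $\mathcal A$, $\phi$ and $\alpha$. An algorithm must succeed with probability at least $2/3$ on every instance, and we count its queries in the worst case.

**Theorem 3.** *Let $k\ge2$ and $\varepsilon\le10^{-5}/k$.*

**(i)** *For every $\gamma\in[1/2,1)$ and $|\mathcal A|\ge2$, there are instances satisfying (A2)$_k$ with $d=O(kH)$ on which finding an $\varepsilon$-solution relative to all policies takes at least $\frac23|\mathcal A|^{H/2}-1$ queries.*

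**(ii)** *For $\gamma=1/2$ and $2\le|\mathcal A|\le e^{(d-5)/16}$, there are instances satisfying (A2)$_k$ with at most $d$ features on which finding an $\varepsilon$-solution relative to the stationary policies takes at least $|\mathcal A|/2-1$ queries.*

**(iii)** *For $\gamma=1/2$, $|\mathcal A|=2$ and $d=5$, there are arbitrarily large instances satisfying (A2)$_j$ for every $j$ with the following property. Finding an $\varepsilon$-solution relative to the stationary policies that is itself a Markov policy, or a mixture of Markov policies, takes more than $(|\mathcal X|-3)/8$ queries.*

The constructions share one mechanism. A random reward $\rho$ is followed by a choice of sign $s\in\{\pm1\}$, and

$$\mathbb E(\rho+s)^2\ge\mathbb E\rho^2+1-2\,\mathbb E|\rho|, \tag{11}$$

with equality when $s=-\operatorname{sgn}\rho$. Thus the attainable variance depends on $\mathbb E|\rho|$, which finitely many moments do not determine.

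**Lemma 7.** *For $k\ge2$ there are symmetric laws $\psi_0,\psi_1$ on $[-1,1]$, each with at most $2k+2$ atoms, whose first $k$ moments agree and which satisfy $\psi_1(\{0\})=0$ and*

$$\mathbb E_{\psi_1}|\rho|-\mathbb E_{\psi_0}|\rho|\ge\frac1{12k}.$$

*Proof.* Pairs of this kind are classical [18]. We give an explicit one. Let $m\in\{k,k+1\}$ be even, and let $\Phi(\theta)=\sum_{|j|<m}(1-|j|/m)e^{\mathrm ij\theta}\ge0$ be the Fejér kernel. Give a point $\theta$ the weight $\Phi(\theta)/(2m)$. Let $\psi_0$ and $\psi_1$ be the laws of $\sin\theta$ on the grids $\{\pi j/m\}$ and $\{\pi(j+\frac12)/m\}$, where $0\le j<2m$.

For a function $g$ with summable Fourier coefficients, the averages of $g$ over the two grids are $\sum_l\hat g(2ml)$ and $\sum_l(-1)^l\hat g(2ml)$. For $g=\Phi\sin^j$ with $j\le k$, both equal $\hat g(0)$. So the weights sum to one and the moments agree.

Now take $g=\Phi\,|\sin|$. The $j$th Fourier coefficient of $|\sin|$ is $-2/(\pi(j^2-1))$ for even $j$, and zero for odd $j$. Hence $\hat g(2ml)\le0$ for $l\ne0$. The even-indexed coefficients of $\Phi$ sum to $m/2$, so

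$$-\hat g(\pm2m)\ge\frac m2\cdot\frac2{\pi(3m)^2}=\frac1{9\pi m}.$$

The difference of the two averages is $-2\sum_{l\text{ odd}}\hat g(2ml)\ge4/(9\pi m)\ge1/(12k)$. $\blacksquare$

**Lemma 8.** *Suppose every policy has mean at most $\bar V\le1/2$, and let $\mathcal E(\pi)=\mathbb E^\pi(D-\bar V)^2$. If $\pi^*\in\Pi$ and $\alpha=\Lambda(\pi^*)$, then every $\varepsilon$-solution $\hat\pi$ relative to $\Pi$ satisfies $\mathcal E(\hat\pi)\le\mathcal E(\pi^*)+3\varepsilon$.*

*Proof.* Use $\mathcal E=\Lambda+(\bar V-V)^2$, together with $\Lambda(\hat\pi)\le\Lambda(\pi^*)+\varepsilon$ and $0\le\bar V-V(\hat\pi)\le\bar V-V(\pi^*)+\varepsilon$. $\blacksquare$

In the constructions, the *sink* is an absorbing state with reward zero. At a *decision state*, the actions are split into two nonempty groups that represent $s=+1$ and $s=-1$.

*Proof of Theorem 3(i).* Let $h$ be the least integer with $\bar\gamma:=\gamma^h\le1/2$. Then $\bar\gamma>1/4$ and $H/2\le h\le2H$.

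The first $h$ actions descend a deterministic tree with zero rewards. They select one of the $|\mathcal A|^h$ state-action pairs at the last level, which we call leaves. From a leaf, the process moves to the sink with probability $1/2$. Otherwise it enters a path indexed by $\rho$, where $\rho\sim\psi_1$ at one special leaf and $\rho\sim\psi_0$ at all others.

The path pays $\frac12+\frac\rho{8(1-\bar\gamma)}$ for $h$ steps, whatever the actions. All paths end at one common decision state. Choosing $s$ there pays $\frac12+\frac s{8\bar\gamma}$ at that step and at every later step. Off the sink, the return is

$$D=\bar\gamma\Big(\frac12+\frac{\rho+s}8\Big).$$

Under a Markov policy, $s$ is independent of $\rho$. By Lemma 7, the first $k$ moments at a pair in the tree then depend only on its depth. So (A2)$_k$ holds with one indicator feature for each depth, each path state, each absorbing state, and each sign at the decision state. This gives $d=O(kH)$.

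Let $\pi^*$ go to the special leaf and choose $s=-\operatorname{sgn}\rho$. Take $\alpha=\Lambda(\pi^*)$ and $\bar V=\bar\gamma/2$. If $\hat\pi$ misses the special leaf with probability $q$, then (11) and Lemma 7 give

$$\mathcal E(\hat\pi)-\mathcal E(\pi^*)\ge q\cdot\frac{\bar\gamma^2}{128}\cdot\frac2{12k}\ge\frac q{12288\,k}.$$

By Lemma 8, an $\varepsilon$-solution has $q<1/2$.

Run an algorithm that makes at most $T$ queries on the MDP with no special leaf. Mark the leaves it queries. Also mark the leaf, if any, that its output reaches with probability above $1/2$. If the special leaf is unmarked, the coupled run on the true instance is identical, and it fails. For a uniformly random special leaf, the success probability is therefore at most $(T+1)/|\mathcal A|^h$. $\blacksquare$

*Proof of Theorem 3(ii).* Choose unit vectors $v_a\in\mathbb R^{d-5}$, $a\in\mathcal A$, with $|\langle v_a,v_{a'}\rangle|\le1/2$ for $a\ne a'$. They exist because two independent normalized sign vectors violate this bound with probability at most $2e^{-(d-5)/8}$.

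Let $L=6|\mathcal A|^2$. There are $2L$ decision states $(i,\pm)$, $1\le i\le L$. An instance is given by a special action $a^*$ and hidden signs $\chi_1,\dots,\chi_L$. Put $\chi(i,\pm)=\pm\chi_i$ and $\bar\psi=(\psi_0+\psi_1)/2$.

At $x^0$, action $a$ pays zero and leads to the sink with probability $1/2$. Otherwise it leads to a uniformly random decision state $x$ and pays $\frac12+\frac\rho4$. Given $x$, the law of $\rho$ is

$$\begin{cases}\bar\psi(\rho)+\langle v_a,v_{a^*}\rangle\,\chi(x)\operatorname{sgn}(\rho)\,\psi_1(\rho),&a\ne a^*,\\[2pt]\psi_1(\rho)+\chi(x)\operatorname{sgn}(\rho)\,\psi_1(\rho),&a=a^*.\end{cases} \tag{12}$$

Both are probability laws, because $\psi_1$ is symmetric and $\bar\psi\ge\psi_1/2$. Choosing $s$ at a decision state pays $(1+s)/2$ and leads to an absorbing state with reward $1/2$. Off the sink, $D=\frac12+\frac{\rho+s}8$.

The laws $\bar\psi$ and $\psi_1$ share their first $k$ moments. So for every Markov policy, each of the first $k$ moments at $(x^0,a)$ is an affine function of $\langle v_a,v_{a^*}\rangle$, and the same formula holds at $a=a^*$. Thus (A2)$_k$ holds with the features $(1,v_a)$ at $x^0$, two indicators for the sign chosen at a decision state, and two for the absorbing states.

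Let $\pi^*$ be the stationary policy that plays $a^*$ and then $s=-\chi(x)$. Under (12), it achieves $s=-\operatorname{sgn}\rho$. Take $\alpha=\Lambda(\pi^*)$ and $\bar V=1/2$. After any other first action, the marginal law of $\rho$ is $\bar\psi$. By (11), a policy that misses $a^*$ with probability $q$ has

$$\mathcal E(\hat\pi)-\mathcal E(\pi^*)\ge q\cdot\frac1{128}\cdot\frac2{24k}.$$

By Lemma 8, an $\varepsilon$-solution has $q<1/2$.

Draw $a^*$ and the signs uniformly and independently. Suppose a query at $(x^0,a)$ with $a\ne a^*$ returns an index $i$ that no earlier query returned. Then $\chi_i$ is independent of the past, so $\rho$ has law $\bar\psi$. The run can therefore be coupled with one in which $\rho\sim\bar\psi$ is always independent of $x$, until $a^*$ is queried or an index repeats.

Marking actions as in part (i), the success probability with $T\le|\mathcal A|$ queries is at most

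$$\frac{T+1}{|\mathcal A|}+\frac{T^2}L\le\frac{T+1}{|\mathcal A|}+\frac16 .$$

Hence $T\ge|\mathcal A|/2-1$. $\blacksquare$

*Proof of Theorem 3(iii).* Use the preceding construction with arbitrary $L$ and two actions, but let $\rho=\chi(x)$ after either action at $x^0$. Then $|\mathcal X|=2L+3$, and five indicator features represent all moments. Define $\pi^*$, $\alpha$ and $\bar V$ as before.

For a Markov policy, or a mixture of them, let $\bar s(x)$ be the mean sign chosen at $x$ at time $1$. Put

$$Z=1+\frac1{2L}\sum_x\chi(x)\,\bar s(x)\in[0,2].$$

Then $\mathcal E(\hat\pi)-\mathcal E(\pi^*)=Z/64$. By Lemma 8, success requires $Z\le192\varepsilon<0.01$.

Draw the signs uniformly. After at most $L/4$ queries, at least $3L/4$ of them are still uniform given everything observed, so $\mathbb EZ\ge3/4$. But success with probability $2/3$ would give $\mathbb EZ\le\frac23(0.01)+\frac13\cdot2<3/4$. $\blacksquare$

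**Remark 3. (Markov policies are needed in (A2).)** Theorem 2 fails if only stationary policies are represented, even with all their moments. Take $\gamma=1/2$ and one decision state, where the agent chooses reward $0$ or $1$ and then moves to the sink.

A special action at $x^0$ pays $0$ or $1/4$ with equal probability, and reaches the decision state after one further step with reward zero. Every other action, with equal probability, either pays $0$ and reaches the decision state at once, or pays $1/4$ and moves to the sink.

Suppose a stationary policy chooses reward $1$ with probability $q$. After every first action, $8D$ takes the values $0,1,2$ with probabilities $\frac{1-q}2,\frac12,\frac q2$. So five features represent all moments of all stationary policies. With memory, the special action allows $8D\equiv1$, whereas every other action forces a conditional variance of at least $1/256$. For $\alpha=0$ and $\varepsilon<1/512$, the marking argument shows that $\Omega(|\mathcal A|)$ queries are needed.

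## 8 Conclusions and Future Work

We studied what an exact linear critic guarantees for variance-constrained control of a discounted MDP. Two moments suffice to match the best stationary policy at a sample cost independent of the state space, provided the actor has memory and the actions can be enumerated. Matching the best of all policies, or handling very large action sets, requires a number of moments of order $1/\varepsilon$. For a fixed discount factor, that many moments also suffice in polynomial time, up to an additive $\log d$. In this sense, a criterion defined by two moments can require a critic that describes the whole return distribution.

Several questions remain. We do not know whether Theorem 1 can be achieved in polynomial time. The bounds on the number of moments differ in their dependence on $H$. Lemmas 1 and 2 use exact representation, and it would be valuable to know how much approximation error they tolerate. Finally, our algorithms use a simulator, and extending them to online interaction is open.
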